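# Absence of Level Repulsion in the Embedded Gaussian Ensembles for Interacting Bosons in the Dense Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the spectral fluctuations of $m\to\infty$ Bosons which occupy a fixed number $l$ of single-particle states and interact through a Gaussian random $k$-body force. For every $l\ge2$ and every fixed $k\ge2$, we prove that the ensemble-averaged spacing distribution shows no level repulsion. If $k\to\infty$ with $k=o(m/\log^2m)$, all correlation functions are asymptotically bounded below by those of a Poisson process. The density of that process is a percolation probability and is positive at every energy. For $l=2$ and the same range of $k$, we determine the statistics completely. They are Poissonian in the unitary case, and Poissonian with every level doubled in the orthogonal case.

## 1. Introduction

The embedded ensembles of Mon and French [1] describe $m$ particles in $l$ degenerate single-particle states, coupled by a random $k$-body interaction. For $k=m$ they are the canonical Gaussian ensembles. The central question is whether Wigner–Dyson fluctuations survive for $k<m$ [2]. For Fermions, Benet, Rupp and Weidenmüller [3] proposed a change to Poisson statistics as $k/m$ decreases. For Bosons, simulations with about ten particles in four or five states agreed with Wigner–Dyson statistics [4,5].

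Asaga, Benet, Rupp and Weidenmüller [6] studied the dense limit, $m\to\infty$ at fixed $k$ and $l$. They proved that the Bosonic ensembles are non-ergodic there. For $k=l=2$ they found overlapping picket fences numerically, and they left the case of larger $l$ open. The picket fences were later traced to classical integrability [7]. For larger $l$, chaotic motion and a corresponding change of statistics are expected [2]. Hernández-Quiroz and Benet [8] followed the case $l=2$ numerically from $k=1$ to $k=m$. At intermediate rank, the orthogonal spacing distribution has a peak at zero, which they explained by Shnirelman doublets, and an exponential tail, which they left unexplained.

In this paper we keep $l\ge2$ fixed and prove three results, for both symmetry classes.

(i) For fixed $k\ge2$, the ensemble-averaged fraction of spacings below $s$ mean spacings is at least $cs$ for small $s$, in every energy interval. Wigner–Dyson statistics gives $s^2$ or $s^3$. Thus no finite value of $l$ restores level repulsion in the dense limit (Theorem 1).

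(ii) For $k\to\infty$ with $k=o(m/\log^2m)$, the unfolded $j$-level correlation function at energy $E$ is asymptotically at least $p_l(E)^j$. Here $p_l(E)>0$ is a percolation probability. It equals one when $|E|$ exceeds a finite threshold (Theorem 2).

(iii) For $l=2$ and the same range of $k$, the local statistics converge at every energy. The spacing distribution of a typical member tends to $e^{-s}$ in the unitary case and to $\frac12\delta(s)+\frac14e^{-s/2}$ in the orthogonal case (Theorem 3).

The proofs attach a level sequence to each suitable component of the mean-field energy surface. The superposition of independent sequences is the idea behind the Berry–Robnik formula [9] and Minami's theorem [10]. The link with level-set percolation is familiar from the quantum Hall effect [11]. In the present problem all sequences depend on the same couplings, and for $l\ge3$ no quantization rule is available for them. We use two arguments that need no knowledge of the classical motion. One converts level crossings into small spacings (Lemma 4). The other shifts the sequences separately while hardly changing the ensemble (Lemma 8).

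## 2. Definitions

Put $d=l-1$. Hilbert space is $\mathrm{Sym}^m\mathbb C^l$, of dimension $N=N_m=\binom{m+d}{d}$. Let $\mathcal B_\mu^\dagger$ create the normalized $k$-Boson Fock state $\mu$. We consider

$$H=\binom mk^{-1}\sum_{\mu,\nu}v_{\mu\nu}\,\mathcal B_\mu^\dagger\mathcal B_\nu,\qquad \mathbb E\,v_{\mu\nu}v_{\mu'\nu'}=\delta_{\mu\nu'}\delta_{\nu\mu'}+\delta_{\beta1}\delta_{\mu\mu'}\delta_{\nu\nu'} .\tag{1}$$

The matrix $v$ belongs to the GOE for $\beta=1$ and to the GUE for $\beta=2$. Apart from the prefactor, these are the ensembles BEGOE($k$) and BEGUE($k$) of Ref. [6]. Equivalently, $H$ is the compression of $v\otimes1$ to symmetric tensors. Its levels are $\lambda_1\le\dots\le\lambda_N$.

We write $\hbar=k/m$ and let $m\to\infty$ with $l$ fixed. Either $k$ is fixed, or

$$k\to\infty,\qquad \hbar\log^2m\to0 .\tag{2}$$

Results valid along all sequences (2) also hold if the dense limit is taken first and $k\to\infty$ afterwards.

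Let $X=\mathbb{CP}^d$ be the space of normalized single-particle states up to a phase. Its invariant probability measure is $dx$, and $|S|$ is the measure of a subset $S$. Complex conjugation is $x\mapsto x^*$. With $\cos\theta(x,y)=|\langle x,y\rangle|$, we use the distance

$$\rho(x,y)=\sqrt k\,\theta(x,y).$$

All balls, gradients and $C^n$ norms on $X$ refer to this metric. The coherent state $|x\rangle=x^{\otimes m}$ has the mean-field energy

$$h(x)=\langle x|H|x\rangle=\langle x^{\otimes k},v\,x^{\otimes k}\rangle .$$

For $\beta=2$, this is a Gaussian field with covariance $\cos^{2k}\theta$.

We denote the standard Gaussian density by $\gamma$ and its distribution function by $\Gamma$. In the limit (2), the unfolded spectrum at energy $E$ is the point process

$$\Xi_E=\sum_i\delta_{N\gamma(E)(\lambda_i-E)} .$$

An error $O(m^{-\infty})$ is smaller than every power of $1/m$.

## 3. The Symbol of $H$

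Coherent states satisfy $N\int|x\rangle\langle x|\,dx=1$. Hence $u(x)=\sqrt N\langle x|u\rangle$ embeds Hilbert space isometrically into the square-integrable sections of a line bundle over $X$. The projector $\Pi$ onto the image has kernel $N\langle x|y\rangle$. We use the bounds

$$|\langle x|y\rangle|=\cos^m\theta\le e^{-\rho^2/2\hbar},\qquad N\,dy\le C\hbar^{-d}\rho^{2d-1}d\rho ,\tag{3}$$

the second after integration over angles around $x$. The Toeplitz operator with symbol $a$ is

$$T(a)=\Pi a\Pi=N\int a(x)\,|x\rangle\langle x|\,dx .$$

For real $a$, its ordered eigenvalues are monotone in $a$, and $T(1)=1$.

Let $Y_{qi}$ be real orthonormal harmonics of degree $q$ on $X$, and put $e_q=q(q+d)$. Then $-\nabla^2Y_{qi}=(4e_q/k)Y_{qi}$ and $\sum_iY_{qi}(x)^2=D^{(q)}\le C(1+q)^{2d-1}$. The integral operator with kernel $N_n\cos^{2n}\theta$ acts on degree $q$ by multiplication with [12]

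$$\mu_q(n)=\prod_{i=0}^{q-1}\frac{n-i}{n+l+i}.\tag{4}$$

An operator is determined by its expectation values in coherent states. If $h_q$ is the part of $h$ of degree $q$, it follows that

$$H=T(f),\qquad f=\sum_{q\le k}h_q/\mu_q(m).\tag{5}$$

The next three lemmas hold both for fixed $k$ and in the limit (2). The first is an Agmon estimate of the type studied in Ref. [13]. The third is a version of the trace inequality of Laptev and Safarov [14]. The numbers $A,\epsilon,r>0$ are fixed, and the symbols are real.

**Lemma 1.** *Let $a$ be $A$-Lipschitz and $T(a)u=\lambda u$ with $\|u\|=1$. For small $\hbar$, the norm of $u$ outside the $r$-neighbourhood of $S=\{|a-\lambda|\le\epsilon\}$ is at most $e^{-r/\sqrt\hbar}$.*

*Proof.* We have $(a-\lambda)u=[a,\Pi]u$. Let $\omega$ be a weight such that $\log\omega$ is $\hbar^{-1/2}$-Lipschitz. Eq. (3) and Schur's test give $\|\omega[a,\Pi]\omega^{-1}\|\le CA\sqrt\hbar\le\epsilon/2$. The choice $\omega=1$ shows that $S$ is not empty. For $\omega=e^{\rho(x,S)/\sqrt\hbar}$ we obtain

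$$\epsilon\|\omega u\|_{X\setminus S}\le\tfrac\epsilon2\bigl(1+\|\omega u\|_{X\setminus S}\bigr).$$

Thus $\|\omega u\|_{X\setminus S}\le1$. ∎

**Lemma 2.** *Consider at most $m^A$ symbols $a_i$, each $A$-Lipschitz, with $|a_i|,|f|\le m^A$. Let $J_i$ be intervals and $X_i\subset X$ disjoint sets. Suppose that $a_i=f$ on $X_i$, and that $X_i$ contains the $r$-neighbourhood of $\{\mathrm{dist}(a_i,J_i)\le\epsilon\}$. Then the eigenvalues of all the $T(a_i)$ in the respective intervals $J_i$, counted with multiplicity, can be matched injectively to levels of $H$ with error $O(m^{-\infty})$.*

*Proof.* Let the columns of $U$ be the eigenvectors in question, and let $\Lambda$ be the diagonal matrix of their eigenvalues. There are polynomially many columns, and $e^{-r/\sqrt\hbar}=O(m^{-\infty})$. Since $(H-\lambda)u=\Pi(f-a_i)u$, Lemma 1 gives

$$U^\dagger U=1+O(m^{-\infty}),\qquad HU-U\Lambda=O(m^{-\infty}).$$

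The second relation also holds for the isometry $V=U(U^\dagger U)^{-1/2}$. With $Q=1-VV^\dagger$, we get $H=V\Lambda V^\dagger+QHQ+O(m^{-\infty})$. Weyl's perturbation inequality completes the proof. ∎

**Lemma 3.** *Let $a$ be $A$-Lipschitz, with $\nabla a=0$ outside a set of diameter at most $A$. For $\Phi\in C^2(\mathbb R)$,*

$$\Bigl|N^{-1}\mathrm{tr}\,\Phi(T(a))-\int\Phi(a)\,dx\Bigr|\le C_A\|\Phi''\|_\infty\,\hbar\,k^{-d}.$$

*Proof.* For a normalized eigenvector $u$, the eigenvalue is $\lambda=\int a|u|^2dx$. Taylor's formula gives

$$\Bigl|\int\Phi(a)|u|^2dx-\Phi(\lambda)\Bigr|\le\tfrac12\|\Phi''\|_\infty\int(a-\lambda)^2|u|^2dx .$$

We sum over an eigenbasis, for which $\sum|u(x)|^2=N$. The integrals on the right add up to

$$\mathrm{tr}\,T(a^2)-\mathrm{tr}\,T(a)^2=\tfrac12N^2\iint(a(x)-a(y))^2\cos^{2m}\theta\,dx\,dy .$$

At given $\rho$, the squared difference is at most $A^2\rho^2$. It vanishes unless $x$ lies in a ball of radius $A+\rho$, whose measure is at most $C(A+\rho)^{2d}k^{-d}$. By Eq. (3), the expression is $O(N\hbar k^{-d})$. ∎

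## 4. Level Spacings at Fixed Rank

Let $n(J,s)$ be the number of indices $i$ with $\lambda_i\in J$ and $\lambda_{i+1}-\lambda_i\le s/N$. We call an interaction *metastable at $E_0$* if its mean-field energy has a strict local minimum of value $E_0$ which is not a global minimum.

**Theorem 1.** *Fix $k,l\ge2$, $\beta\in\{1,2\}$ and a non-empty open interval $J$. There is $c>0$ such that*

$$\liminf_{m\to\infty}N^{-1}\,\mathbb E\,n(J,s)\ge cs\qquad(0<s\le1).\tag{6}$$

*With another constant, this remains true when $v$ is conditioned to lie in any given neighbourhood of an interaction that is metastable at some $E_0\in J$.*

We shall force two level sequences to cross. Many crossings could occur at the same place, so an argument is needed to convert them into small spacings.

**Lemma 4.** *Let $y_1,\dots,y_n$ be real 1-Lipschitz functions on $[-\tau,2\tau]$. Suppose that $M$ distinct pairs of them meet during $[0,\tau]$. Let $Z(t)$ be the number of nearest-neighbour spacings of the values $y_i(t)$ which are at most $\sigma$. If $0<n\sigma\le\tau$, then*

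$$\int_{-\tau}^{2\tau}Z(t)\,dt\ge\sigma M/512 .$$

*Proof.* Choose one meeting point $P=(t,y)$ for each pair. Let $K(P,r)$ count the indices with $|y_i(t)-y|\le r$. Let $r(P)$ be the largest $r\in\{\sigma/4,\sigma/2,\sigma,\dots\}$ with $K(P,r)\ge8r/\sigma$. The value $\sigma/4$ qualifies, and $r(P)\le n\sigma/8$. For $r=r(P)$, attach to $P$ the box

$$[t-r/2,\,t+r/2]\times[y-3r/2,\,y+3r/2].$$

At least $8r/\sigma$ curves stay in the box throughout its duration. At each such time, at most $3r/\sigma$ of the spacings inside the box exceed $\sigma$. Hence at least $5r/\sigma-1\ge r/\sigma$ of them do not. The box therefore contributes at least $r^2/\sigma$ to $\int Z\,dt$.

Select disjoint boxes greedily, in order of decreasing $r$. Their contributions add. Every box meets a selected box, belonging to some $P$, of at least the same size. Its two curves are then counted by $K(P,4r(P))$, which is less than $32r(P)/\sigma$ by maximality. Thus $M\le512\sum r(P)^2/\sigma^2$, where the sum runs over the selected boxes. ∎

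*Proof of Theorem 1.* The function

$$E_0+\tfrac12-|x_1|^{2k}-\tfrac12|x_2|^{2k}$$

is the mean-field energy of a real diagonal $v$. Since $k\ge2$, it has a strict local minimum of value $E_0$ at $(0,1,0,\dots)$, and that minimum is not global. It therefore suffices to prove the last assertion.

Let $h_0$ be the metastable mean-field energy and $x_0$ the local minimum. Let $\mathcal P$ be the finite-dimensional space of all mean-field energies of the symmetry class. It contains $f$. Put

$$\phi(x)=\tfrac14\|P(x)-P(x_0)\|_{\rm HS}^2 ,$$

where $P(x)=xx^\dagger$ for $\beta=2$ and $P(x)=\mathrm{Re}\,xx^\dagger$ for $\beta=1$. Then $\phi\in\mathcal P$ and $0\le\phi\le1$. The zeros of $\phi$ are $x_0$ and, for $\beta=1$, the equivalent minimum $x_0^*$. Indeed, $\mathrm{Re}\,xx^\dagger$ determines the pair $(\mathrm{Re}\,x,\mathrm{Im}\,x)$ up to an element of $O(2)$.

Choose $0<r<1/3$ and $\kappa>0$ such that $h_0\ge E_0$ on $\{\phi\le3r\}$ and $h_0\ge E_0+4\kappa$ on $\{r\le\phi\le3r\}$. Take $\tau\le\kappa/3$ so small that $r\tau<E_0-\min h_0$ and $[E_0-4\tau,E_0+4\tau]\subset J$. Put $\eta=r\tau/10$, and let $f$ range over the ball $\|f-h_0\|_\infty\le\eta$ in $\mathcal P$.

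Set $E_1=E_0+3\kappa$. Let $a_0=\min(f,E_1)$ on $\{\phi\le2r\}$ and $b_0=\min(f,E_1)$ on $\{\phi\ge2r\}$, and extend both by $E_1$. These functions are uniformly Lipschitz. For $-\tau\le t\le2\tau$, define

$$a_t=a_0+t\phi,\qquad b_t=b_0+t\max(\phi,2r).$$

They agree with $f+t\phi$ on the disjoint sets $\{a_0<E_1\}$ and $\{b_0<E_1\}$, respectively. By Lemma 2, the eigenvalues of $T(a_t)$ and $T(b_t)$ below $E_0+\kappa$ are matched to levels of $T(f+t\phi)$. The ordered eigenvalues are 1-Lipschitz in $t$.

We select two families of eigenvalues. On a fixed neighbourhood of $x_0$ we have $a_\tau\le E_0+2\eta$. By Lemma 3, at least $c_1N$ eigenvalues of $T(a_t)$ are at most $E_0+3\eta$ at $t=\tau$. For $t\ge0$, they are all at least $E_0-\eta$.

Since $X$ is connected, $h_0$ takes values in $(E_0-8\eta,E_0-7\eta)$ on a non-empty open set. That set lies in $\{\phi>3r\}$. By Lemma 3, at least $c_2N$ eigenvalues of $T(b_t)$ lie in $[E_0-10\eta,E_0-5\eta]$ at $t=0$. Since $b_\tau\ge b_0+20\eta$, they are at least $E_0+10\eta$ at $t=\tau$.

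Every member of the second family thus crosses every member of the first. All of them stay within $3\tau$ of $E_0$. For $s\le\tau$, we apply Lemma 4 with $\sigma=s/2N$. The matching in Lemma 2 can be taken to preserve order, and inserting further levels does not reduce the number of small spacings. For large $m$, the operators $T(f+t\phi)$ therefore satisfy

$$\int_{-\tau}^{2\tau}n(J,s)\,dt\ge c_1c_2\,sN/1024 .$$

Finally, we integrate over the ball of symbols $f$ and use the translation invariance of Lebesgue measure on $\mathcal P$. By Eqs. (4) and (5), the map $h\mapsto f$ tends to the identity. Hence the Gaussian density of $f$ is bounded below on the region swept out, uniformly in $m$. For small $\tau$ and large $m$, that region corresponds to interactions in the prescribed neighbourhood. This proves Eq. (6) for $s\le\tau$. Monotonicity in $s$ gives the remaining values. ∎

## 5. The Energy Surface at Growing Rank

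From now on we assume Eq. (2). Let $F$ be the Bargmann–Fock field on $\mathbb R^{2d}$, the centred Gaussian field with covariance $e^{-|z-z'|^2}$.

**Lemma 5.** *On balls $B$ of fixed radius, $\mathbb E\|f\|^2_{C^6(B)}$ is uniformly bounded. For almost every pair $x,y\in X$, the restrictions of $f$ to such balls around $x$ and $y$, in normal coordinates, converge in law in $C^5$ to independent copies of $F$.*

*Proof.* Let $\beta=2$. Then $h=\sum_{q,i}(\mu_q(k)/N_k)^{1/2}\xi_{qi}Y_{qi}$ with independent standard Gaussians $\xi_{qi}$. Eq. (4) implies

$$\mu_q(k)\le e^{-e_q/(2k+l)},\qquad \mu_q(n)\ge e^{-2e_q/n}\quad(q\le n/2).\tag{7}$$

For each fixed integer $\alpha\ge0$, we obtain

$$\mathbb E\bigl|(1-\nabla^2)^\alpha(f-h)(x)\bigr|^2=\frac1{N_k}\sum_{q\le k}D^{(q)}\mu_q(k)\Bigl(1+\frac{4e_q}k\Bigr)^{2\alpha}\Bigl(\frac1{\mu_q(m)}-1\Bigr)^2=O(\hbar^2).$$

The corresponding sum for $h$ is $O(1)$. Local elliptic and Sobolev estimates are uniform, since the metric becomes flat. They give the stated bound, tightness in $C^5$, and $f-h\to0$ locally in $C^5$ in probability. Convergence and independence follow from $\cos^{2k}(\rho/\sqrt k)\to e^{-\rho^2}$ and $\cos^{2k}(\rho/\sqrt k)\le e^{-\rho^2}$.

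The orthogonal field has the law of $(f(x)+f(x^*))/\sqrt2$, with $f$ the unitary field. The claim then holds whenever $x,x^*,y,y^*$ are distinct. ∎

Covering $X$ by $O(k^d)$ unit balls also shows that $\sup|f|\le m^d$ with probability tending to one.

The Cameron–Martin norm of a deterministic function $\phi$ measures the cost of shifting $f$ by $\phi$. For $\beta=2$ it is given by

$$\|\phi\|_{\rm CM}^2=N_k\sum_{q\le k}\|\phi_q\|_2^2\,\mu_q(m)^2/\mu_q(k).$$

By Lemma 5 and the Cauchy–Schwarz inequality, $\|\phi\|_{C^5}\le C\|\phi\|_{\rm CM}$.

**Lemma 6.** *Let $\Phi$ be supported in a ball of radius $A$, with $\|\Phi\|_{C^{2d}}\le A$. For $\beta=2$, $\epsilon>0$ and large $m$, there is $\phi$ with $\sup_X|\phi-\Phi|\le\epsilon$ and $\|\phi\|_{\rm CM}\le C(A,\epsilon)$. For $\beta=1$, the same holds with $\Phi(x)+\Phi(x^*)$ in place of $\Phi$.*

*Proof.* Let $\phi$ be the part of $\Phi$ of degree at most $M\sqrt k$. Both $\Phi$ and $(1-\nabla^2)^d\Phi$ have $L^2$ norm $O(k^{-d/2})$. The Cauchy–Schwarz inequality gives

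$$|\Phi-\phi|^2\le Ck^{-d}\sum_{q>M\sqrt k}D^{(q)}(q^2/k)^{-2d}\le CM^{-2d}.$$

By Eq. (7), $\|\phi\|^2_{\rm CM}\le Ce^{CM^2}$. We choose $M$ large. For $\beta=1$, the function $\phi(x)+\phi(x^*)$ is produced by shifting the unitary field by $\sqrt2\,\phi$. ∎

The field $F$ conditioned on $F(0)=E$ is $F_E=F+(E-F(0))e^{-|z|^2}$. We define

$$p_l(E)=\mathbb P\bigl(\text{the component of }\{F_E=E\}\text{ through }0\text{ is bounded}\bigr).\tag{8}$$

This number is positive. The Cameron–Martin space of $F$ contains all polynomials times $e^{-|z|^2}$. Hence, with positive probability, $F_E$ is $C^1$-close on a large ball to $E+|z-z_0|^2-|z_0|^2$, where $z_0\ne0$.

Moreover, $p_l(E)=1$ whenever $\{F=E\}$ has almost surely no unbounded component. To see this, let $\mathcal Z$ be the translation-invariant set of functions with such a component. The Kac–Rice formula [15, Ch. 6] gives, for a unit cube $B$,

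$$\mathbb E\bigl[1_{\mathcal Z}(F)\,\mathrm{area}(\{F=E\}\cap B)\bigr]=\gamma(E)\,\mathbb E\bigl[1_{\mathcal Z}(F_E)\,|\nabla F_E(0)|\bigr],$$

and $\nabla F_E(0)\ne0$ almost surely.

For each $E$, all components of $\{F=E\}$ in the plane are almost surely bounded, by Alexander's theorem [16]. In every dimension, $\{F\ge E\}$ has almost surely no unbounded component when $E$ exceeds a finite percolation threshold $E_c(l)$ [17]. For $l\ge3$ that threshold is positive [18]. Using the symmetry $F\to-F$, we conclude that

$$p_2(E)=1\ \text{ for all }E,\qquad p_l(E)=1\ \text{ for }|E|>E_c(l).\tag{9}$$

We now split the symbol into a large part, which fixes the geometry, and a small part, which will move the levels. With independent copies $f',f''$ of $f$, write

$$f=g+w,\qquad g=\sqrt{1-\delta^2}\,f',\qquad w=\delta f'',\qquad\delta=\hbar^{1/10}.$$

Fix a large number $L$ and put $\kappa=L^{-4}$. A *shell at energy $E$* is a component $\Omega$ of $\{|g-E|<\kappa\}$ such that

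$$\mathrm{diam}\,\Omega\le L,\qquad\|g\|_{C^5(\Omega)}\le L,\qquad|\nabla g|\ge1/L\ \text{ on }\Omega .$$

For $\beta=1$ we also require that $\Omega$ differ from its mirror image $\Omega^*$, which is then another shell. Constants below may depend on $L$, unless stated otherwise.

The flow of $\nabla g/|\nabla g|^2$ identifies $\Omega$ with $\Sigma\times(-\kappa,\kappa)$, where $\Sigma=\Omega\cap\{g=E\}$ is a compact connected hypersurface. The classical level density of the shell is

$$\nu_\Omega=\frac{d}{de}\bigl|\Omega\cap\{g\le e\}\bigr|\ \Big|_{e=E}.$$

The divergence of the vector field is at most $C_dL^3$ in modulus. Hence

$$|\Omega|=2\kappa\,\nu_\Omega\,e^{O(1/L)},\tag{10}$$

with a constant depending only on $d$. Since $\Omega$ contains a ball of radius $\kappa/L$, we have $\nu_\Omega\asymp k^{-d}$. The total density $W_E=\sum_\Omega\nu_\Omega$ is at most $C/\kappa$. We bound it below by local averaging, as Nazarov and Sodin do for nodal components [19].

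**Lemma 7.** *For $\epsilon>0$ and all sufficiently large $L$, we have $W_E\ge\gamma(E)p_l(E)-\epsilon$ with probability tending to one.*

*Proof.* Let $\mathcal O$ be the set of $C^5$ functions $\Phi$ on the closed Euclidean ball of radius $L$ such that:

- $|\Phi(0)-E|<\kappa$ and $\|\Phi\|_{C^5}<L/2$;
- on the component of $\{|\Phi-E|\le\kappa\}$ through $0$, we have $|z|<L/3$ and $|\nabla\Phi|>2/L$.

This set is open. Suppose that $g\circ\exp_x\in\mathcal O$ and, for $\beta=1$, that $\rho(x,x^*)>L$. For large $k$, the point $x$ then belongs to a shell.

Let $\Psi$ be continuous with $0\le\Psi\le1_{\mathcal O}$. By Lemma 5 and dominated convergence of the first two moments, $\int\Psi(g\circ\exp_x)\,dx$ tends to $\mathbb E\Psi(F)$ in probability. The shells therefore cover a measure at least $\mathbb P(F\in\mathcal O)-o(1)$, in probability. By Eq. (10), it remains to show that

$$\liminf_{L\to\infty}\frac1{2\kappa}\int_{E-\kappa}^{E+\kappa}\gamma(e)\,\mathbb P(F_e\in\mathcal O)\,de\ge\gamma(E)p_l(E).$$

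Almost surely, $E$ is a regular value of $F_E$. This is Bulinskaya's lemma [15], since $(F_E,\nabla F_E)$ has a non-degenerate Gaussian law at each $z\ne0$. If the component in Eq. (8) is bounded, it therefore has a compact tubular neighbourhood without critical points, on whose boundary $F_E\neq E$. Since $F_e-F_E=O(\kappa)$ in $C^5$, the second condition defining $\mathcal O$ then holds for large $L$ and all $|e-E|<\kappa$. By Gaussian tail bounds on unit balls, the norm condition fails with probability at most $CL^{2d}e^{-cL^2}$, with $C,c$ independent of $L$. ∎

## 6. Level Correlations at Growing Rank

For bounded intervals $I_1,\dots,I_j$, let $R_j(I_1,\dots,I_j)$ be the expected number of ordered $j$-tuples of points of $\Xi_E$, with distinct indices, in $I_1\times\dots\times I_j$.

**Theorem 2.** *Fix $l\ge2$, $\beta\in\{1,2\}$, $E\in\mathbb R$ and $j\ge1$. In the limit (2),*

$$\liminf R_j(I_1,\dots,I_j)\ge p_l(E)^j\prod_{i=1}^j|I_i|,\tag{11}$$

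$$\limsup R_1(I)\le|I| .\tag{12}$$

*Here $p_l(E)>0$. In the cases listed in Eq. (9), it follows that $R_1(I)\to|I|$ and that the number variance obeys $\liminf\mathrm{Var}\,\Xi_E(I)\ge|I|$.*

We first attach an operator to each shell. Fix a smooth odd function $\vartheta$ with $0\le\vartheta'\le1$, such that $\vartheta'=1$ on $[-\frac14,\frac14]$ and $\vartheta'=0$ outside $[-\frac12,\frac12]$. On $\Omega$ put

$$g_\Omega=E+\kappa\,\vartheta\bigl((g-E)/\kappa\bigr),\qquad\chi_\Omega=\vartheta'\bigl((g-E)/\kappa\bigr).$$

Since $X$ is simply connected, $\Sigma$ separates it into two parts. We extend $g_\Omega$ smoothly by the constants $E\pm\kappa\vartheta(1)$ on the two sides, and $\chi_\Omega$ by zero. With $w_\Sigma$ the mean of $w$ over $\Sigma$, define

$$a_\Omega=g_\Omega+\chi_\Omega w+(1-\chi_\Omega)w_\Sigma .\tag{13}$$

Let $G_\Omega$ be the event that $\|w\|_{C^5(\Omega)}\le\sqrt\delta$ and $\sup_X|w|\le m^d$. Its probability given $g$ tends to one uniformly, by Lemma 5. Let $n_\Omega(I)$ be the number of eigenvalues of $T(a_\Omega)$ in $E+I/N$ if $G_\Omega$ holds, and zero otherwise.

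We have $a_\Omega=f$ on $\Omega\cap\{|g-E|\le\kappa/4\}$. Thus, whenever $\sup|g|\le m^d$, Lemma 2 matches all eigenvalues counted by the $n_\Omega(I)$ to distinct levels of $H$.

On $G_\Omega$, the derivative of $a_\Omega$ along the flow above is $1+o(1)$ wherever $|g-E|\le\kappa/4$. The density of values of $a_\Omega$ is therefore of order $k^{-d}$ within $\kappa/5$ of $E$. At energies $E+o(1)$ it equals $(1+o(1))\nu_\Omega$. We apply Lemma 3 to indicator functions smoothed on the scale $\hbar^{1/3}$. For intervals $J$ within $\kappa/8$ of $E$, this gives

$$\#\{\text{eigenvalues of }T(a_\Omega)\text{ in }J\}=N\,|\{a_\Omega\in J\}|+O(Nk^{-d}\hbar^{1/3}).\tag{14}$$

These statements remain true if the bounds defining $G_\Omega$ are doubled.

**Lemma 8.** *Let $\Omega_1,\dots,\Omega_j$ be disjoint shells, at possibly different energies. For $\beta=1$, assume that they are also disjoint from all the $\Omega_i^*$. For fixed bounded intervals $I_i$, uniformly in $g$ and in the shells,*

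$$\mathbb E\Bigl[\prod_in_{\Omega_i}(I_i)\Bigm|g\Bigr]=(1+o(1))\prod_i\nu_{\Omega_i}|I_i| .$$

*Proof.* Fix $0<\epsilon<1/4j$. The support of $\chi_\Omega$ has distance at least $\kappa/2L$ from the complement of $\Omega$. Applying Lemma 6 to smooth cutoff functions, we obtain $\phi_1,\dots,\phi_j$ of bounded Cameron–Martin norm with

$$|\phi_i-\delta_{ii'}|\le\epsilon\quad\text{on the support of }\chi_{\Omega_{i'}} .$$

Put $w_t=w+\sum_it_i\phi_i$, and use the maximum norm for $t\in\mathbb R^j$. Let $\tau=\hbar^{1/5}$ and $Q=[-\tau,\tau]^j$. Let $\mathcal N(w)$ be the product of the $j$ eigenvalue counts, without restriction to $G=\bigcap_iG_{\Omega_i}$. Let $G^+$ and $G^-$ be obtained from $G$ by doubling and halving all bounds.

We first average over $t$ at fixed $w\in G^+$. Choose one ordered eigenvalue for each shell, with $w_t$ in place of $w$, and subtract the energy of that shell. This defines $\Lambda(t)\in\mathbb R^j$. By Eq. (13) and monotonicity, the map $t\mapsto\Lambda(t)-t$ is $j\epsilon$-Lipschitz. Hence $\Lambda$ is a bijection, and the preimage of $\prod_i(I_i/N)$ has volume $(1+O(\epsilon))N^{-j}\prod_i|I_i|$.

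Since $N\tau\to\infty$, this preimage lies in $Q$ if $|\Lambda(0)|\le(1-2j\epsilon)\tau$. It misses $Q$ if $|\Lambda(0)|>(1+2j\epsilon)\tau$. By Eq. (14), the number of choices of eigenvalues below either threshold is $(1+O(\epsilon)+o(1))\prod_i(2\tau N\nu_{\Omega_i})$. Therefore

$$\frac1{|Q|}\int_Q\mathcal N(w_t)\,dt=(1+O(\epsilon)+o(1))\prod_i\nu_{\Omega_i}|I_i|\qquad(w\in G^+).\tag{15}$$

Next we remove the shift, still at fixed $g$. The Cameron–Martin formula gives

$$\mathbb E[\mathcal N(w)1_G(w)]=\mathbb E[\mathcal N(w_t)1_G(w_t)Z_t].$$

For all $t\in Q$, the density $Z_t$ satisfies

$$|\log Z_t|\le Y:=C\,\frac\tau\delta\Bigl(1+\sum_i|\xi_i|\Bigr),$$

where the $\xi_i=\langle\phi_i,f''\rangle_{\rm CM}$ are Gaussians of bounded variance. Since $\|w_t-w\|_{C^5}=O(\tau)$, we also have $1_{G^-}(w)\le1_G(w_t)\le1_{G^+}(w)$. We average the identity over $t\in Q$ and insert Eq. (15). Because $\tau/\delta\to0$, both $\mathbb E[e^Y1_{G^+}]$ and $\mathbb E[e^{-Y}1_{G^-}]$ tend to one. Finally, $\epsilon$ is arbitrary. ∎

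*Proof of Eq. (11).* We sum Lemma 8 over all admissible $j$-tuples of shells at energy $E$. Since $\nu_\Omega=O(k^{-d})$, the products $\prod_i\nu_{\Omega_i}$ add up to $W_E^j+o(1)$. We use intervals slightly smaller than $I_i/\gamma(E)$, so that the matched levels of $H$ are counted by $R_j$. Lemma 7 and the limit $L\to\infty$ give Eq. (11). ∎

*Proof of Eq. (12).* We use spectral averaging [20], applied to coherent states as in Ref. [21]. For Hermitean matrices $H'$ and $U\ge0$, and an interval $J$, it states that

$$\int_{\mathbb R}\|1_J(H'+\xi U)\,y\|^2\,d\xi\le|J|\,\|y\|_U^2,\qquad\|y\|_U^2=\langle y,U^{-1}y\rangle,\tag{16}$$

for $y$ in the range of $U$. Let $J=E+I/(N\gamma(E))$. Then

$$R_1(I)=N\int\mathbb E\,\|1_J(H)|x\rangle\|^2\,dx .$$

Fix $x$, and put $\psi=|x\rangle$ and $\xi=h(x)$. The variance of $\xi$ is $\sigma^2=1+\delta_{\beta1}|\langle x,x^*\rangle|^{2k}$. Let $\hat n_x$ count the Bosons in the state $x$. Gaussian regression gives $H=H'+\xi U$, with $H'$ independent of $\xi$ and

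$$U=\frac{U_x+\delta_{\beta1}U_{x^*}}{\sigma^2},\qquad U_x=\binom{\hat n_x}k\Big/\binom mk .$$

Since $U\ge U_x/\sigma^2$, we have $\|y\|_U\le\sigma\|y\|_{U_x}$. In particular $\|\psi\|_U\le\sigma$.

Consider $y=(H-\xi)\psi$. It has components $y_q$ in the sectors $\hat n_x=m-q$, for $1\le q\le k$. Such a sector has dimension $\binom{q+d-1}q$. Attaching $m-k$ particles in the state $x$ to a $k$-particle vector with $\hat n_x=k-q$, and symmetrizing, multiplies its squared norm by $\binom kq/\binom mq\le\hbar^q$. Hence, in both symmetry classes,

$$\mathbb E\|y_q\|^2\le2\binom{q+d-1}q\hbar^q .$$

On the same sector, $U_x=\binom{m-k}q/\binom mq\ge(1-2\hbar)^q$. It follows that $\mathbb E\|y\|_U^2=O(\hbar)$. Write $y=y'+\xi y''$, where $y'=H'\psi$ is independent of $\xi$ and $y''=(U-1)\psi$ is deterministic. Then $\mathbb E\|y'\|_U^2+\sigma^2\|y''\|_U^2=O(\hbar)$.

Let $\gamma_\sigma$ be the density of $\xi$. If $|\xi-E|>2\epsilon$ and $m$ is large, then $\|1_J(H)\psi\|\le\|1_J(H)y\|/\epsilon$. In this range we apply Eq. (16) to $y'$ and $y''$, using that $(1+\xi^2)\gamma_\sigma(\xi)$ is bounded. In the complementary range we apply it to $\psi$. The result is

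$$\mathbb E\|1_J(H)\psi\|^2\le|J|\Bigl(\sigma^2\sup_{|\xi-E|\le2\epsilon}\gamma_\sigma(\xi)+C\hbar/\epsilon^2\Bigr).$$

We have $1\le\sigma^2\le2$, and $\sigma\to1$ for almost every $x$. Integrating over $x$ and letting first $m\to\infty$ and then $\epsilon\to0$ gives Eq. (12). ∎

The last assertion of Theorem 2 follows from $\mathrm{Var}\,\Xi_E(I)=R_2(I,I)+R_1(I)-R_1(I)^2$.

## 7. Two Single-Particle States

**Theorem 3.** *Let $l=2$, and take the limit (2). For every $E\in\mathbb R$, the process $\Xi_E$ converges in law. For $\beta=2$ the limit is the Poisson process of density $1$. For $\beta=1$ it is the Poisson process of density $\frac12$ with every point counted twice. The limits at finitely many distinct energies are independent. Moreover, with $y_i=N\Gamma(\lambda_i)$, for every $s>0$,*

$$\frac1N\,\#\{i:\ y_{i+1}-y_i>s\}\longrightarrow\frac\beta2\,e^{-\beta s/2}\quad\text{in probability.}\tag{17}$$

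The one additional fact needed is that the levels of a single shell stay apart. For a fixed symbol, this follows from the Bohr–Sommerfeld rule [22]. Our symbols vary with $k$, so we give a direct argument.

We use the remainder bounds of Charles and Polterovich [23, Theorem 1.1, (P2) and (P3)]. In our metric, they state that for smooth $a,b$ with bounded $C^3$ norms,

$$T(a)T(b)=T(ab)+O(\hbar),\qquad[T(a),T(b)]=\frac imT(\{a,b\})+O(\hbar^2)\tag{18}$$

in operator norm. The first relation requires only $C^2$ bounds. The Poisson bracket belongs to the area form $2\pi\,dx$.

**Lemma 9.** *Let $l=2$. There is $c=c(L)>0$ such that, on $G_\Omega$ and for large $m$, the operator $T(a_\Omega)$ has at most one eigenvalue in $[E-c\hbar,E+c\hbar]$, counted with multiplicity.*

*Proof.* Write $a=a_\Omega$. The set $\{|a-E|<\kappa/8\}$ is an annulus foliated by level curves of $a$. Let $\nu(e)$ be the density of values of $a$, and put $\Delta(e)=1/(m\nu(e))\asymp\hbar$. Let $\varphi$ be the angle variable, measured from a gradient line of $a$. Put $b=\zeta(a)e^{i\varphi}$, where $0\le\zeta\le1$ is smooth, equals one within $\kappa/10$ of $E$, and vanishes beyond $\kappa/9$. With a suitable orientation of $\varphi$,

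$$\frac im\{a,b\}=\Delta(a)\,b .$$

On the annulus, $a$ is bounded in $C^5$ and $|\nabla a|\ge1/2L$. The period of its Hamiltonian flow in our metric is proportional to $k\nu\asymp1$. By smooth dependence of the flow on initial data, $b$ and $\Delta/\hbar$ have bounded $C^3$ norms.

Suppose that two eigenvalues lie within $\eta\le\hbar$ of $e$, where $|e-E|\le\kappa/20$. Let $u$ be a unit vector in the span of the two eigenvectors. Write $(\Delta(a)-\Delta(e))b=\hbar\,b'\,(a-e)$, with $b'$ bounded in $C^2$. Eq. (18) gives

$$\bigl(T(a)-e-\Delta(e)\bigr)T(b)u=\bigl(T(b)+\hbar T(b')\bigr)\bigl(T(a)-e\bigr)u+O(\hbar^2).$$

The right-hand side has norm at most $\eta+C\hbar^2$. By Eq. (18) and Lemma 1, $\|T(b)u\|^2\ge1-C\hbar$. The vectors $T(b)u$ thus span a two-dimensional space. By the spectral theorem, two eigenvalues lie within $\eta+C'\hbar^2$ of $e+\Delta(e)$.

If the lemma fails, we start from $e_0=E$ and $\eta=c\hbar$, and iterate $n=\lfloor c/\hbar\rfloor$ times with $e_{i+1}=e_i+\Delta(e_i)$. For small $c$, all radii remain below $\hbar$ and below $\frac12\min\Delta$, and $e_n\le E+\kappa/20$. This produces at least $2n$ eigenvalues in $[E-\hbar,e_n+\hbar]$. But $N\int_{e_i}^{e_{i+1}}\nu\,de=1+O(\hbar)$, so Eq. (14) gives only $n(1+o(1))$ eigenvalues there. This is a contradiction. ∎

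*Proof of Theorem 3.* Fix finitely many distinct energies, and take $L$ so large that they are more than $2\kappa$ apart. For $\beta=1$, the operators $T(a_\Omega)$ and $T(a_{\Omega^*})$ are complex conjugates, and $G_\Omega=G_{\Omega^*}$. The two shells contribute identical eigenvalues, and we retain one shell from each pair. For $\beta=2$ we retain all shells. In both cases, the retained shells at energy $E$ have total density $\beta W_E/2$.

Since $N\hbar\to\infty$, Lemma 9 shows that each shell contributes at most one point to a bounded interval of the unfolded spectrum. The joint factorial moments of the retained eigenvalues therefore involve only distinct shells, and Lemma 8 computes them. Given $g$, they agree up to $o(1)$ with those of independent Poisson processes of densities $\beta W_E/2\gamma(E)$. These densities are bounded, and Poisson laws are determined by their moments. The conditional laws therefore agree asymptotically as well.

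It remains to show that the shells account for almost all levels. Lemma 2, Lemma 8 and Eq. (12) give $\mathbb EW_E\le\gamma(E)+o(1)$. Since $p_2=1$, Lemma 7 gives $W_E\ge\gamma(E)-\epsilon$ with probability tending to one, for large $L$. Thus

$$\mathbb E\,|W_E-\gamma(E)|\le2\epsilon+o(1).$$

By Eq. (12) again, the expected number of unmatched points of $\Xi_E$ in $I$ is at most $\epsilon|I|/\gamma(E)+o(1)$. Letting $\epsilon\to0$, with $L\to\infty$, proves convergence and independence.

For Eq. (17), let $V_E$ be the indicator of the event that no $y_i$ lies in $(N\Gamma(E),N\Gamma(E)+s]$. We have shown that $\mathbb EV_E\to e^{-\beta s/2}$, and that $\mathbb EV_EV_{E'}\to e^{-\beta s}$ for $E\ne E'$. With $y_0=0$ and $y_{N+1}=N$, it follows that

$$\frac1N\sum_{i=0}^N(y_{i+1}-y_i-s)_+=\int V_E\,\gamma(E)\,dE+O(s/N)\longrightarrow e^{-\beta s/2}$$

in probability. The left-hand side is convex in $s$, so its derivative converges too. This is Eq. (17). ∎

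## 8. Conclusions

For every number $l\ge2$ of single-particle states and every fixed rank $k\ge2$, the ensemble-averaged spectrum in the dense limit has no level repulsion. Metastable condensates suffice to produce this effect. The constant in Theorem 1 depends on $k$ and $l$ and may be very small, so the theorem is compatible with the simulations of Refs. [4,5].

When $k\to\infty$ with $k=o(m/\log^2m)$, a typical energy surface has many small components, and their share is given by a percolation problem. For $l=2$ they carry almost the whole spectrum. The result is the Poisson law or its doubled version. The latter has both a peak at zero spacing and an exponential tail, the two features seen in Ref. [8]. By Eq. (17), ensemble unfolding gives this law for a single typical member, so the spacing distribution is ergodic in this regime.

For $l\ge3$, our bounds on the correlations between levels are one-sided. We have not excluded near-degeneracies within one shell, and we have no information on the levels of the percolating part of the energy surface. We also do not treat ranks of order $m/\log^2m$ or larger, where the change to the canonical statistics of $k=m$ must take place.
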